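# Mini-batch stochastic rescaled smoothing method with iteration complexity $O(\sqrt{q/\epsilon})$ for nonsmooth convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a compact convex set, of a smooth convex function plus the expectation of a max-type function whose inner variable has dimension $q$. Accelerated smoothing methods solve this problem in $O(1/\epsilon)$ mini-batch iterations. We propose a mini-batch stochastic rescaled smoothing (MSRS) method that needs only $O(\sqrt{q/\epsilon})$ iterations and, to leading order, $O(1/\epsilon^2)$ samples. For fixed $q$ these are the optimal orders for *smooth* problems, and they are attained without strong convexity or an error bound. Each sample receives its own smoothing, defined by a regularized optimal design. The smoothings and a preconditioner are renewed only $O(\log(1/\epsilon))$ times. For $q\le1/\epsilon$ we prove a matching lower bound for deterministic methods that access the feasible set through weighted projections. For a support vector machine (SVM) model, the method takes $O(1/\sqrt\epsilon)$ iterations at the total arithmetic cost of the stochastic subgradient method, up to logarithmic factors.

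**Keywords:** Convex stochastic programming · Mini-batch of samples · Smoothing method · Optimal design · Preconditioning · Complexity

## 1 Introduction

This paper is concerned with the stochastic composite problem
$$
\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+E_\xi[H(x,\xi)]\},\tag{1}
$$
where $X\subset\mathbb R^n$ is convex and compact, $f$ is convex with an $L_f$-Lipschitz gradient, and the integrable function $H$ has the max structure
$$
H(x,\xi)=\max_{u\in U}\ell_\xi(x,u),\qquad \ell_\xi(x,u):=\langle A_\xi x,u\rangle-Q_\xi(u).\tag{2}
$$
Here $U\subset\mathbb R^q$ is compact and lies in no hyperplane, and $Q_\xi$ is continuous. The hinge, absolute and quantile losses have $q=1$. The multiclass hinge loss with $q+1$ classes is also of this form, as is a two-stage linear recourse function with a bounded dual set. In such applications $q$ is often small while $n$ is large.

A call to the stochastic oracle ($\mathcal{SO}$) draws an independent sample $\xi$. It gives access to $\ell_\xi$ and to a stochastic gradient $\nabla F(x,\xi)$ of $f$. Norms without a subscript are Euclidean or spectral, and $\|x\|_B^2=x^TBx$.

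**Assumption 1.** There are constants $M,G,D>0$, $\sigma_f\ge0$ and $V\ge M$ such that, for all $x,x'\in X$, all $u,u'\in U$ and all $\xi$,

- a) $\ell_\xi(x,u)-\ell_\xi(x,u')\le M$;
- b) $E[\nabla F(x,\xi)]=\nabla f(x)$, $E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma_f^2$ and $\|A_\xi^Tu\|\le G$;
- c) $\|x-x'\|\le D$ and $\psi(x)-\psi^*\le V$.

We write $\sigma=\sigma_f+G$.

The samples in a mini-batch can be processed in parallel, whereas the iterations are sequential. The basic question is therefore how few iterations suffice when the number of samples keeps its optimal order $O(1/\epsilon^2)$.

Wang, Zhang, Wang and Shao [19] combined mini-batches with Nesterov's smoothing [12] and applied the resulting method to an SVM model of the form (1). Their method takes $O(1/\epsilon^2)$ iterations with batches of size $O(1/\epsilon)$. Accelerated stochastic smoothing and primal-dual methods take $O(1/\epsilon)$ iterations with an optimal or nearly optimal number of samples [3, 6, 14, 18]. The order $1/\epsilon$ is optimal for general bilinear saddle point problems accessed by matrix-vector products [15].

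Better orders are known in special cases. Homotopy smoothing [22] is faster under an error bound, with constants that depend on the instance. Under Euclidean bounds on the data and the solution, the ball acceleration of Carmon et al. [2], applied to a softplus smoothing, minimizes the hinge loss with $\widetilde O(\epsilon^{-2/3})$ linear systems whose matrices change along the run. Karmarkar, O'Carroll and Sidford [7] obtain the same order in matrix-vector products for matrix games and hard-margin classification. For a standard interior-point method applied to an average of $1/\epsilon^2$ samples, the bound is $\widetilde O(1/\epsilon)$ Newton steps.

We show that every problem (1) can be solved in
$$
O\left(\sqrt{\frac{L_fD^2+qM}{\epsilon}}+\log\frac{2V}\epsilon\right)\tag{3}
$$
mini-batch iterations, with $O(\sigma^2D^2/\epsilon^2)$ samples to leading order (Theorem 1). The nonsmooth component enters the square root only through the affine invariants $q$ and $M$. When $U$ has a self-concordant barrier, a variant replaces $q$ by the barrier parameter. An iteration minimizes a convex quadratic function over $X$. Its matrix is a sampled second-moment matrix, and only $O(\log(2V/\epsilon))$ such matrices are formed. Forming them takes the method outside the model of [15]. We also show that the term $\sqrt{qM/\epsilon}$ is unavoidable for deterministic methods when $q\le M/\epsilon$, even if $f=0$ and the sample weights may change at every iteration (Theorem 2).

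The idea is as follows. After $N$ iterations, the error of Nesterov's smoothing is the product of a primal and a dual distance, divided by $N$. A barrier term in the smoothing makes the primal-dual gap control both distances, in norms that vary from sample to sample. Once the gap is $\epsilon$, their squares are $O(M\epsilon)$ and $O(q)$. Hence $O(\sqrt{qM/\epsilon})$ further iterations halve the gap.

Several ingredients come from earlier work. The log-determinant criterion and its optimality condition are due to Kiefer and Wolfowitz [8], and Foster et al. [4] used this criterion to regularize distributions over actions in contextual bandits. Nesterov [13] combined smoothing with ellipsoidal rounding, retaining the order $1/\epsilon$. Restarting a smoothing at a new dual center appears in [16]. Closest in spirit is the work of Xiong and Freund [21], who speed up a primal-dual method for conic programs by rescaling with a central-path Hessian. Our inner iteration is that of [1, 9] with constant coefficients, and the random choice of an iterate follows [5].

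Section 2 constructs the smoothing. Section 3 develops the MSRS method and proves (3). Section 4 proves the lower bound, and Section 5 specializes the method to SVM models.

## 2 Preliminaries

A *design* is a probability measure on $U$. The set $\mathcal P$ of designs is convex and weakly compact. We write $\delta_u$ for a point mass, and
$$
\bar u_\pi=\int u\,d\pi,\qquad \ell_\xi(x,\pi)=\int\ell_\xi(x,u)\,d\pi(u).
$$

**Definition 1.** A *$\nu$-regularizer* is a concave upper semicontinuous function $\Lambda:\mathcal P\to[-\infty,\infty)$, not identically $-\infty$, with the following property. For each $\pi$ with $\Lambda(\pi)>-\infty$ there are a continuous function $e_\pi$ on $U$, a matrix $P_\pi\succ0$, and quadratic functions $d_{\xi,\pi}:\mathbb R^n\to[0,\infty)$ with Hessians $2A_\xi^TP_\pi A_\xi$, such that

- (i) for every $\pi'\in\mathcal P$, the function $t\mapsto\Lambda((1-t)\pi+t\pi')$ is finite on $[0,1)$, and its right derivative at $0$ is $\int e_\pi\,d\pi'-\nu$;
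- (ii) $e_\pi(u)\ge\|u-\bar u_\pi\|^2_{P_\pi^{-1}}$ for all $u\in U$;
- (iii) $d_{\xi,\pi}(x)\le M[H(x,\xi)-\ell_\xi(x,\pi)]$ for all $x\in X$, and $\|A_\xi^TP_\pi A_\xi\|\le G^2$.

**Lemma 1.** *Let $C_\pi$ be the covariance matrix of $\pi$. Under Assumption 1, $\Lambda(\pi)=\log\det C_\pi$ is a $q$-regularizer.*

*Proof.* Take $P_\pi=C_\pi$ and $e_\pi(u)=\|u-\bar u_\pi\|^2_{C_\pi^{-1}}$, and let $d_{\xi,\pi}(x)$ be the variance of $\ell_\xi(x,\cdot)$ under $\pi$. The map $\pi\mapsto C_\pi$ is continuous, and some $C_\pi$ is nonsingular because $U$ lies in no hyperplane. For $\pi_t=(1-t)\pi+t\pi'$ and $w=\bar u_{\pi'}-\bar u_\pi$,
$$
C_{\pi_t}=(1-t)C_\pi+tC_{\pi'}+t(1-t)ww^T .
$$
Thus $\Lambda$ is concave, and $\Lambda(\pi_t)$ is finite for $t<1$. Its derivative at $0$ is $\operatorname{tr}[C_\pi^{-1}(C_{\pi'}+ww^T)]-q=\int e_\pi\,d\pi'-q$. This proves (i), and (ii) is an equality.

Since $0\le H(x,\xi)-\ell_\xi(x,u)\le M$,
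$$
d_{\xi,\pi}(x)\le\int[H(x,\xi)-\ell_\xi(x,u)]^2d\pi\le M[H(x,\xi)-\ell_\xi(x,\pi)].
$$
Finally, $\|A_\xi^TC_\pi A_\xi\|\le\int\|A_\xi^Tu\|^2d\pi\le G^2$. ∎

For finite $U$, optimizing over designs is an ordinary convex program. For a convex body, the following alternative involves only the mean of the design.

**Lemma 2.** *Let $U$ be a convex body of diameter $D_U$ with a $\vartheta$-self-concordant barrier $\Phi$, and let $Q_\xi(u)=\langle b_\xi,u\rangle$. Suppose that $M\ge D_U\|A_\xi x-b_\xi\|$ on $X$ and that $G\ge D_U\|A_\xi\|$. Then $\Lambda(\pi)=-\Phi(\bar u_\pi)$ is a $(2\vartheta+2)$-regularizer.*

*Proof.* Let $v=\bar u_\pi$, $J=\nabla^2\Phi(v)$ and $\nu=2\vartheta+2$. We use three facts from [11, Theorems 4.1.5, 4.1.7 and 4.2.4]. The ellipsoid $\{u:\|u-v\|_J\le1\}$ lies in $U$, and for $w\in\operatorname{int}U$ and $u\in U$,
$$
\langle\nabla\Phi(w)-\nabla\Phi(v),w-v\rangle\ge\frac{\|w-v\|_J^2}{1+\|w-v\|_J},\qquad \langle\nabla\Phi(w),u-w\rangle\le\vartheta .
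$$
Put $e_\pi(u)=\nu-\langle\nabla\Phi(v),u-v\rangle$, so that (i) holds. Taking $w=(u+v)/2$ and using $s^2/(1+s)\ge s-1$, we get $e_\pi(u)\ge\|u-v\|_J$.

Let $P_\pi=D_UJ^{-1/2}$. By the Cauchy–Schwarz inequality, $\|u-v\|^2_{P_\pi^{-1}}\le\|u-v\|_J$, which gives (ii). With $r=A_\xi x-b_\xi$, set $d_{\xi,\pi}(x)=\|r\|^2_{P_\pi}$. The ellipsoid inclusion gives
$$
d_{\xi,\pi}(x)\le D_U\|r\|\,\|J^{-1/2}r\|\le M\max_{u\in U}\langle r,u-v\rangle
$$
and $\|P_\pi\|\le D_U^2$. This proves (iii). ∎

For example, a Euclidean ball of any dimension has $\nu=4$. From now on we fix a $\nu$-regularizer $\Lambda$ and a maximizer $\pi_0$ of $\Lambda$.

**Lemma 3.** *If $\Lambda(\pi)>-\infty$ and $\pi'\in\mathcal P$, then*

- (a) $\Lambda(\pi')\le\Lambda(\pi)+\int e_\pi\,d\pi'-\nu$;
- (b) $\Lambda(\frac34\pi+\frac14\pi')\ge\Lambda(\pi)-\nu/3$;
- (c) $e_{\pi_0}\le\nu$ *on* $U$.

*Proof.* Part (a) follows from (i) and concavity. Part (c) follows from (i) with $\pi'=\delta_u$. For (b), let $\pi''=\frac34\pi+\frac14\pi'$. By (i), $\int e_{\pi''}d\pi''=\nu$. As $e_{\pi''}\ge0$, we have $\int e_{\pi''}d\pi\le4\nu/3$. Now apply (a) at $\pi''$. ∎

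Given $\mu>0$ and a reference design $\pi^-$ with $\Lambda(\pi^-)>-\infty$, write $v=\bar u_{\pi^-}$ and $P=P_{\pi^-}$. Our smoothing function is
$$
H_\mu(x,\xi;\pi^-):=\max_{\pi\in\mathcal P}\Big\{\ell_\xi(x,\pi)+\mu\Lambda(\pi)-\frac\mu2\|\bar u_\pi-v\|^2_{P^{-1}}\Big\}.\tag{4}
$$
The maximum is attained by compactness. We denote a measurable selection of maximizers by $\pi_\mu(x,\xi;\pi^-)$.

**Lemma 4.** *Let $\pi=\pi_\mu(y,\xi;\pi^-)$ and $s=\frac1{2\mu}\|A_\xi(x-y)\|_P^2$. Then*
$$
0\le H_\mu(x,\xi;\pi^-)-H_\mu(y,\xi;\pi^-)-\langle A_\xi^T\bar u_\pi,x-y\rangle\le s.\tag{5}
$$
*In particular, $H_\mu$ is convex and its gradient at $y$ is $A_\xi^T\bar u_\pi$. Moreover, for all $u\in U$,*
$$
\ell_\xi(x,u)+\mu e_\pi(u)\le\ell_\xi(x,\pi)+\mu\nu+\frac\mu2e_{\pi^-}(u)+s.\tag{6}
$$

*Proof.* For any $w\in\mathbb R^q$,
$$
\langle A_\xi(x-y),w-\bar u_\pi\rangle\le s+\frac\mu2\|w-\bar u_\pi\|^2_{P^{-1}}.\tag{7}
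$$
The first inequality in (5) follows by inserting $\pi$ in (4). By strong concavity of the last term of (4) in the mean, the objective of (4) at $(y,\pi')$ is at most $H_\mu(y,\xi;\pi^-)-\frac\mu2\|\bar u_{\pi'}-\bar u_\pi\|^2_{P^{-1}}$. Together with (7) for $w=\bar u_{\pi'}$, this gives the second inequality.

The optimality of $\pi$ in the direction of $\delta_u$ gives
$$
\begin{aligned}
\ell_\xi(y,u)-\ell_\xi(y,\pi)+\mu(e_\pi(u)-\nu)&\le\mu\langle P^{-1}(\bar u_\pi-v),u-\bar u_\pi\rangle\\
&\le\frac\mu2\|u-v\|^2_{P^{-1}}-\frac\mu2\|u-\bar u_\pi\|^2_{P^{-1}}.
\end{aligned}
$$
Adding (7) with $w=u$ and using (ii) for $\pi^-$ proves (6). ∎

## 3 Mini-batch stochastic rescaled smoothing method

In this section we describe one stage of the method, show that it contracts a primal-dual gap, and then derive the complexity. Put
$$
\epsilon_k=2^{-k}V,\qquad\mu_k=\epsilon_k/\nu,\qquad k\ge0.
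$$
Stage $k\ge1$ produces an approximate solution $\hat x_k$ and an anchor $\hat y_k$, both in $X$. The anchors assign designs to every possible sample through
$$
\pi_0(\xi)=\pi_0,\qquad\pi_k(\xi)=\pi_{\mu_k}(\hat y_k,\xi;\pi_{k-1}(\xi)).\tag{8}
$$
The designs of a new sample are computed from the anchors when it is drawn, so no per-sample state is stored. By (6) with $x=y$ and induction, $e_{\pi_k(\xi)}$ is bounded uniformly in $\xi$. By Lemma 3(a) with $\pi'=\pi_0$, so is $\Lambda(\pi_k(\xi))$. Hence all expectations below are finite. The symbol $E_\xi$ integrates over a fresh sample with the history held fixed.

Define
$$
\mathcal L_k(x)=f(x)+E_\xi[\ell_\xi(x,\pi_k(\xi))],\qquad
\psi_k(x)=f(x)+E_\xi[H_{\mu_k}(x,\xi;\pi_{k-1}(\xi))],
$$
$$
\Sigma_k=E_\xi[A_\xi^TP_{\pi_{k-1}(\xi)}A_\xi],\qquad S_k(w)=\frac{L_f}2\|w\|^2+\frac1{2\mu_k}\|w\|^2_{\Sigma_k}.
$$
Clearly $\mathcal L_k\le\psi$. By (5),
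$$
0\le\psi_k(x)-\psi_k(y)-\langle\nabla\psi_k(y),x-y\rangle\le S_k(x-y).\tag{9}
$$

Stage $k$ begins by drawing $m_k'$ samples and forming the quadratic prox-function
$$
\omega_k(x)=\frac1{8Mm_k'}\sum_{i=1}^{m_k'}d_{\xi_i,\pi_{k-1}(\xi_i)}(x)+\frac{\epsilon_k}{8D^2}\|x-\hat x_0\|^2,\qquad B_k=\frac12\nabla^2\omega_k .\tag{10}
$$
We always have $\omega_k\ge0$ and $B_k\succeq\frac{\epsilon_k}{8D^2}I$.

**Lemma 5.** *Let $\rho_k=1+(G^2D^2+M^2)/(M\epsilon_k)$. Given the earlier stages, with probability at least $1-2(n+1)e^{-m_k'/(8\rho_k)}$ we have*
$$
B_k\succeq\frac{\Sigma_k}{16M},\qquad\omega_k(x)\le\frac14[\psi(x)-\mathcal L_{k-1}(x)]+\frac{\epsilon_k}2\quad\text{for all }x\in X.\tag{11}
$$
*If the sample average in (10) is replaced by its expectation, then (11) always holds.*

*Proof.* Let $w(x)=((x-\hat x_0)/D,1)\in\mathbb R^{n+1}$, so that $\|w(x)\|^2\le2$ on $X$. The nonnegative quadratic $d_{\xi,\pi_{k-1}(\xi)}(x)$ equals $w(x)^TY_\xi w(x)$ for some $Y_\xi\succeq0$. By (iii), the two diagonal blocks of $Y_\xi$ have norms at most $G^2D^2$ and $M^2$. Hence $\|Y_\xi\|\le G^2D^2+M^2$.

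Set $\bar Y=E_\xi[Y_\xi]+M\epsilon_kI$. The matrices $\bar Y^{-1/2}(Y_{\xi_i}+M\epsilon_kI)\bar Y^{-1/2}$ are independent and positive semidefinite, with mean $I$ and norm at most $\rho_k$. For such matrices, the matrix Chernoff inequality [17, Theorem 1.1] shows that the average lies between $I/2$ and $2I$ with the stated probability. On that event,
$$
\frac12\bar Y\preceq\frac1{m_k'}\sum_iY_{\xi_i}+M\epsilon_kI\preceq2\bar Y .
$$
These inequalities are trivial for the exact expectation. The upper left block of the first one gives $8MB_k\succeq\Sigma_k/2$. The second one and (iii) give $8M\omega_k(x)\le2M[\psi(x)-\mathcal L_{k-1}(x)]+4M\epsilon_k$. ∎

Next choose
$$
N_k=\left\lceil8\sqrt{1+\frac{L_fD^2+2\nu M}{\epsilon_k}}\right\rceil,\qquad\tau_k=\frac8{N_k},\qquad m_k=\left\lceil\frac{4\sigma^2D^2}{N_k\epsilon_k^2}\right\rceil.\tag{12}
$$
Starting from $x_0=\hat x_{k-1}$ and $z_0=\arg\min_X\omega_k$, we update three sequences for $t=1,\dots,N_k$:
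$$
\begin{aligned}
y_t&=(1-\tau_k)x_{t-1}+\tau_kz_{t-1},\\
z_t&=\arg\min_{z\in X}\{\langle g_t,z\rangle+N_k\|z-z_{t-1}\|^2_{B_k}\},\\
x_t&=(1-\tau_k)x_{t-1}+\tau_kz_t .
\end{aligned}\tag{13}
$$
Here $g_t$ is the average of $\nabla F(y_t,\xi)+\nabla H_{\mu_k}(y_t,\xi;\pi_{k-1}(\xi))$ over $m_k$ fresh samples. Given the past, it has mean $\nabla\psi_k(y_t)$ and variance at most $\sigma^2/m_k$.

**Lemma 6.** *Condition on the earlier stages and on a function $\omega_k$ satisfying (11). For a fixed $x\in X$, let $T_t=\langle\nabla\psi_k(y_t),x_t-x\rangle+S_k(x_t-y_t)$. Then*
$$
\frac1{N_k}\sum_{t=1}^{N_k}E[T_t]\le\omega_k(x)+\epsilon_k+\frac18\Big[\psi_k(\hat x_{k-1})-\min_X\psi_k\Big].
$$

*Proof.* We drop the index $k$ from $N,\tau,B,S$. By (9),
$$
\psi_k(x_t)-\psi_k(x_{t-1})\le\langle\nabla\psi_k(y_t),x_t-x_{t-1}\rangle+S(x_t-y_t).
$$
Since $z_t-x_t=\frac{1-\tau}\tau(x_t-x_{t-1})$ and $x_t-y_t=\tau(z_t-z_{t-1})$, it follows that
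$$
T_t\le\langle\nabla\psi_k(y_t),z_t-x\rangle+\frac{1-\tau}\tau[\psi_k(x_{t-1})-\psi_k(x_t)]+\tau S(z_t-z_{t-1}).\tag{14}
$$
The two lower bounds on $B$, together with (12), give
$$
\tau S(w)\le\frac8N\cdot\frac{4L_fD^2+8\nu M}{\epsilon_k}\|w\|_B^2\le\frac N2\|w\|_B^2 .
$$
Let $\eta_t=\nabla\psi_k(y_t)-g_t$. The optimality of $z_t$ and Young's inequality give
$$
\begin{aligned}
\langle g_t,z_t-x\rangle&\le N\big(\|x-z_{t-1}\|_B^2-\|x-z_t\|_B^2-\|z_t-z_{t-1}\|_B^2\big),\\
\langle\eta_t,z_t-x\rangle&\le\langle\eta_t,z_{t-1}-x\rangle+\frac1{2N}\|\eta_t\|^2_{B^{-1}}+\frac N2\|z_t-z_{t-1}\|_B^2 .
\end{aligned}
$$
When these bounds are inserted in (14), the terms in $\|z_t-z_{t-1}\|_B^2$ cancel. Moreover,
$$
E\langle\eta_t,z_{t-1}-x\rangle=0,\qquad\frac1{2N}E\|\eta_t\|^2_{B^{-1}}\le\frac{4D^2\sigma^2}{N\epsilon_km_k}\le\epsilon_k .
$$
Sum over $t$ and divide by $N$. The claim follows from $\tau N=8$ and $\|x-z_0\|_B^2\le\omega_k(x)-\omega_k(z_0)\le\omega_k(x)$. ∎

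The stage ends by drawing an independent uniform index $R\in\{1,\dots,N_k\}$ and setting
$$
\hat y_k=y_R,\qquad\hat x_k=\tfrac34x_R+\tfrac14\hat x_{k-1}.\tag{15}
$$
We measure progress by the gap $\Delta_k(x)=\psi_k^+-\psi_k^-(x)$, where
$$
\begin{aligned}
\psi_k^+&=f(\hat x_k)+E_\xi\Big[\max_{u\in U}\big\{\ell_\xi(\hat x_k,u)+\tfrac34\mu_ke_{\pi_k(\xi)}(u)\big\}\Big],\\
\psi_k^-(x)&=\tfrac14\psi(x)+\tfrac34\mathcal L_k(x).
\end{aligned}
$$
Note that $\Delta_k(x)\ge\psi(\hat x_k)-\psi(x)$. The gap also bounds the last term in Lemma 6.

**Lemma 7.** *For each $k\ge1$ there is a nonrandom point $x_k^\circ\in X$ such that*
$$
\psi_k(\hat x_{k-1})-\min_X\psi_k\le\tfrac43\Delta_{k-1}(x_k^\circ).
$$

*Proof.* Write $\mu=\mu_k$, $\hat x=\hat x_{k-1}$, $\pi^-=\pi_{k-1}(\xi)$ and $\bar\Lambda=E_\xi[\Lambda(\pi^-)]$. Note that $\frac34\mu_{k-1}=\frac32\mu$. Dropping the quadratic term in (4) and using Lemma 3(a) and $e_{\pi^-}\ge0$, we obtain
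$$
\psi_k(\hat x)\le\psi^+_{k-1}+\mu\bar\Lambda-\mu\nu.\tag{16}
$$

Let $x_k^\circ$ minimize over $X$ the nonrandom function
$$
\phi(x)=f(x)+E_\xi\Big[\max_{\pi\in\mathcal P}\{\ell_\xi(x,\pi)+\tfrac34\mu\Lambda(\pi)\}\Big].
$$
By (ii) and Jensen's inequality, the squared norm in (4) is at most $\int e_{\pi^-}d\pi$. Hence, for all $x\in X$ and $\pi\in\mathcal P$,
$$
H_\mu(x,\xi;\pi^-)+\tfrac13\max_{u}\{\ell_\xi(\hat x,u)+\tfrac32\mu e_{\pi^-}(u)\}\ge\tfrac43\big[\ell_\xi(\tfrac34x+\tfrac14\hat x,\pi)+\tfrac34\mu\Lambda(\pi)\big].
$$
Maximize over $\pi$, integrate, and use the convexity of $f$. This gives
$$
\psi_k(x)+\tfrac13\psi^+_{k-1}\ge\tfrac43\phi(x_k^\circ).
$$
In $\phi(x_k^\circ)$ insert the design $\frac34\pi^-+\frac14\delta_u$, where $u$ maximizes $\ell_\xi(x_k^\circ,\cdot)$. By Lemma 3(b),
$$
\phi(x_k^\circ)\ge\psi^-_{k-1}(x_k^\circ)+\tfrac34\mu(\bar\Lambda-\nu/3).
$$
Therefore $\psi_k(x)\ge\frac43\psi_{k-1}^-(x_k^\circ)-\frac13\psi^+_{k-1}+\mu\bar\Lambda-\mu\nu/3$ for all $x\in X$. Subtracting this from (16) proves the lemma. ∎

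**Proposition 1.** *Under the conditioning of Lemma 6, every fixed $x\in X$ satisfies*
$$
E[\Delta_k(x)]\le\tfrac14\Delta_{k-1}(x)+\tfrac18\Delta_{k-1}(x_k^\circ)+2\epsilon_k .
$$

*Proof.* Apply (6) to the pair $(x_R,y_R)$, with $\pi=\pi_k(\xi)$ and $\pi^-=\pi_{k-1}(\xi)$. Multiply it by $\frac34$ and add $\frac14\ell_\xi(\hat x_{k-1},u)$ to both sides. The coefficient of $e_{\pi^-}(u)$ becomes $\frac38\mu_k=\frac14\cdot\frac34\mu_{k-1}$. Maximizing over $u$, integrating, and using the convexity of $f$, we get
$$
\psi_k^+\le\frac14\psi^+_{k-1}+\frac34\Big[\mathcal L_k(x_R)+\epsilon_k+\frac1{2\mu_k}\|x_R-y_R\|^2_{\Sigma_k}\Big].
$$
The function $\mathcal L_k-f$ is affine, and $\nabla\mathcal L_k(y_R)=\nabla\psi_k(y_R)$ by Lemma 4. Hence
$$
\mathcal L_k(x_R)-\mathcal L_k(x)\le\langle\nabla\psi_k(y_R),x_R-x\rangle+\frac{L_f}2\|x_R-y_R\|^2 .
$$
The last two inequalities give
$$
\Delta_k(x)\le\tfrac14[\psi^+_{k-1}-\psi(x)]+\tfrac34(T_R+\epsilon_k).
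$$
By Lemmas 6 and 7 and (11),
$$
E[T_R]\le\tfrac14[\psi(x)-\mathcal L_{k-1}(x)]+\tfrac32\epsilon_k+\tfrac16\Delta_{k-1}(x_k^\circ).
$$
The claim follows, since $\Delta_{k-1}(x)=\psi^+_{k-1}-\psi(x)+\frac34[\psi(x)-\mathcal L_{k-1}(x)]$. ∎

The complete method is as follows.

> **Algorithm 1 (MSRS).** Given $\hat x_0\in X$ and $\epsilon\in(0,V]$, set $K=\lceil\log_2(9V/\epsilon)\rceil$.
>
> For $k=1,\dots,K$ do
>
> 1. Call the $\mathcal{SO}$ $m_k'=\lceil8\rho_k\log(2^{K+1}K(n+1))\rceil$ times, and form $\omega_k$ and $B_k$ by (8) and (10).
> 2. Set $x_0=\hat x_{k-1}$ and $z_0=\arg\min_X\omega_k$.
> 3. Perform the mini-batch iterations (13) with the parameters (12).
> 4. Set $\hat y_k$ and $\hat x_k$ by (15).
>
> **Output:** $\hat x_K$.

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with a $\nu$-regularizer. (By Lemma 1, $\nu=q$ is always available.) Then $E[\psi(\hat x_K)]-\psi^*\le\epsilon$. The algorithm forms $K$ matrices. Its number of iterations, including Step 2, is*
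$$
N=O\left(\sqrt{\frac{L_fD^2+\nu M}\epsilon}+\log\frac{2V}\epsilon\right),
$$
*and its number of calls to the $\mathcal{SO}$ is*
$$
O\left(N+\frac{\sigma^2D^2}{\epsilon^2}+\Big(K+\frac{G^2D^2+M^2}{M\epsilon}\Big)\log\frac{2nV}\epsilon\right).
$$
*The implied constants are absolute.*

*Proof.* Consider an ideal run that uses the same random draws, but replaces the average in (10) by its expectation whenever (11) fails. By Lemma 5, the ideal run always satisfies (11). It differs from the actual run with probability at most $2^{-K}$.

For the ideal run, let $a_k=\sup_{x\in X}E[\Delta_k(x)]$. Lemma 3(c) and Assumption 1 give $a_0\le V+\frac34\epsilon_0+\frac34M\le8\epsilon_0$. Since $x_k^\circ$ is nonrandom, Proposition 1 gives
$$
a_k\le\tfrac38a_{k-1}+2\epsilon_k.
$$
By induction, $a_k\le8\epsilon_k$. Taking $x$ to be a solution of (1), we see that the ideal run has expected error at most $8\epsilon_K$. Every error lies in $[0,V]$, so the actual run has expected error at most $8\epsilon_K+2^{-K}V=9\epsilon_K\le\epsilon$.

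The counts are $\sum_k(N_k+1)$ and $\sum_k(N_km_k+m_k')$. The stated bounds follow by summing geometric series and using $\epsilon_K\ge\epsilon/18$. ∎

**Remark 1.** In high dimension, smooth stochastic problems already require $\Omega(\epsilon^{-1/2})$ sequential gradient rounds and $\Omega(\epsilon^{-2})$ samples, even for randomized methods [10, 20]. For fixed $\nu$, both leading orders in Theorem 1 are therefore optimal for (1).

**Remark 2.** If $\xi$ takes finitely many values, the method based on Lemma 1 has a deterministic version with the same iteration bound. Use exact expectations in (10) and (13), and replace $x_R$ and $\pi_k(\xi)$ by their averages over $R$. With $\tilde u=(1,u)$ we have
$$
1+e_\pi(u)=\tilde u^T\Big(\int\tilde w\tilde w^Td\pi(w)\Big)^{-1}\tilde u,
$$
which is convex in $\pi$. Thus $\Delta_k(x)$ is convex in $(x_R,\pi_k)$, and Proposition 1 holds for the averaged pair without the expectation.

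## 4 Lower complexity bound

We now show that the nonsmooth component alone forces $\sqrt{qM/\epsilon}$ iterations. Let $\xi$ be uniform on $\{1,\dots,m\}$. Write $x=(x^1,\dots,x^m)\in(\mathbb R^q)^m$, and let $A_ix=x^i$. Take $f=0$ and $Q_i=0$, and let $U$ be the unit $\ell_1$-ball. Then
$$
\psi(x)=\frac1m\sum_{i=1}^m\|x^i\|_\infty .\tag{17}
$$
For $X\subset[-2,2]^{mq}$ we may take $M=V=4$.

A method knows (17) and one point of $X$. It accesses $X$ only through *weighted projections*. In each of them it chooses a quadratic function with Hessian $W=\operatorname{diag}(W_1,\dots,W_m)\succ0$, where each $W_i$ is $q\times q$, and receives the minimizer over $X$. This model contains projected and accelerated gradient steps, reweighted least-squares steps, and proximal Newton steps for any sample-wise smoothing. It also contains the method of Remark 2. The proof below uses a resisting oracle in the sense of [10].

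**Theorem 2.** *For all $q,N\ge1$ there is an $m$ with the following property. For every deterministic method that makes fewer than $N$ weighted projections, there are a polytope $X\subset[-2,2]^{mq}$ and a starting point for which the output $\hat x$ is infeasible or satisfies*
$$
\psi(\hat x)-\psi^*\ge\frac{\min\{q,N\}}{768N^2}.
$$
*Consequently, for small $\epsilon$ and $q\le1/\epsilon$, the deterministic complexity of these problems is $\Theta(\sqrt{q/\epsilon})$ weighted projections.*

*Proof.* We may assume that the method makes exactly $N$ projections, the last being the Euclidean projection of $\hat x$. It then suffices to bound the error of the last answer. Put
$$
p=12N,\qquad a=\frac{\min\{q,N\}}{32N},\qquad s=\lceil8Np/a\rceil,\qquad m=3Ns .
$$
Then $p\le s$ and $2a^2s\le pq$.

We construct answers $y_t$ and vectors $c_t$, and mark certain samples as used. Let $C_t$ be the box with radius $2$ on the samples used up to step $t$ and radius $1$ on the others. We maintain
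$$
y_j\in C_t,\qquad\langle c_t,y_j\rangle\ge1\qquad(0\le j\le t).\tag{18}
$$
Initially, mark $s$ samples. Let the starting point $y_0$ equal $a$ in the first coordinate of each of them and $0$ elsewhere. Put $c_0=y_0/(a^2s)$.

*Construction of the answers.* Let $\varphi_t$ be the quadratic function chosen at step $t$, with Hessian $W$. Write $g_j=\nabla\varphi_j(y_j)$. At least $2s$ samples are unused. Among them, let $J_t$ consist of $s$ samples with the smallest values of $\operatorname{tr}W_i$, and let $I_t$ consist of $p$ others. Mark both sets as used, and put
$$
\gamma=\max_{i\in J_t}\operatorname{tr}W_i,\qquad\kappa=p\gamma/2.
$$
Let $z$ minimize $\varphi_t(z)+\frac\kappa4(1-\langle c_{t-1},z\rangle)_+^2$ over
$$
Z_t=\{z\in C_{t-1}:\ \langle c_{t-1},z\rangle\ge0,\ \ \langle g_j,z-y_j\rangle\ge0\text{ for }1\le j<t\}.
$$
We show inductively below that $Z_t$ contains $y_0,\dots,y_{t-1}$. This is clear for $t=1$. Set
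$$
\beta=\tfrac12(1-\langle c_{t-1},z\rangle)_+\in[0,\tfrac12],\qquad r=\nabla\varphi_t(z)-\kappa\beta c_{t-1}.
$$
By optimality, $\langle r,x-z\rangle\ge0$ for all $x\in Z_t$.

We next choose vectors $w_t$ and $v_t$, supported on $I_t$ and $J_t$ respectively, each orthogonal to the $3t+3\le6N$ vectors
$$
r,\ c_{t-1},\ g_1,\dots,g_{t-1},\quad z,\ y_0,\dots,y_{t-1},\quad Wz,\ Wy_0,\dots,Wy_{t-1}.\tag{19}
$$
For $i\in I_t$, averaging over signs gives $h_i\in\{\pm1\}^q$ with $h_i^TW_ih_i\ge\gamma$. For $i\in J_t$, there is a coordinate vector $h_i$ with $h_i^TW_ih_i\le\gamma/q$. We take $w_t^i=\theta_ih_i$ on $I_t$ and $v_t^i=a\theta_ih_i$ on $J_t$, with $|\theta_i|\le1$.

On each of the two sets, orthogonality to (19) intersects the cube of coefficients with a subspace of codimension at most $6N$. Choose a vertex of this intersection. All but at most $6N$ of its coordinates equal $\pm1$, and hence at least half of them do. Therefore
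$$
\|w_t\|_W^2\ge\kappa,\qquad\|v_t\|_W^2\le a^2s\gamma/q\le\kappa,\qquad\|v_t\|^2\ge a^2s/2 .
$$
Define
$$
d=\frac{\kappa\,w_t}{\|w_t\|_W^2}+v_t,\qquad y_t=z+\beta d,\qquad c_t=c_{t-1}+\frac{2v_t}{\|v_t\|^2}.
$$
The vector $d$ is supported on the newly used samples and $\|d\|_\infty\le1$, so $y_t\in C_t$. By orthogonality to (19), $\langle c_t,y_j\rangle=\langle c_{t-1},y_j\rangle$ for $j<t$, and $\langle c_t,y_t\rangle=\langle c_{t-1},z\rangle+2\beta\ge1$. Thus (18) is preserved.

*Consistency.* We have $g_t=r+\beta(\kappa c_{t-1}+Wd)$ and $\|d\|_W^2\le2\kappa$. If $\beta>0$, then
$$
\langle\kappa c_{t-1}+Wd,y_t\rangle=\kappa\langle c_{t-1},z\rangle+\beta\|d\|_W^2\le\kappa .
$$
Since $\langle r,d\rangle=0$, in all cases
$$
\langle g_t,x-y_t\rangle\ge\beta\big[\kappa\langle c_{t-1},x\rangle+\langle Wd,x\rangle-\kappa\big]\qquad(x\in Z_t).\tag{20}
$$
For $x=y_j$ with $j<t$, the right-hand side is nonnegative by (18) and (19). Also $\langle g_j,y_t-y_j\rangle=\langle g_j,z-y_j\rangle\ge0$ for $1\le j<t$. Hence $y_0,\dots,y_t\in Z_{t+1}$, as claimed.

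After step $N$, let $x^*=\sum_tw_t\in C_0$. Its support is disjoint from that of every $c_t$. Because $W$ is block diagonal, $\langle Wd,x^*\rangle=\kappa$ at every step. Induction using (20) therefore gives $x^*\in Z_t$ and $\langle g_t,x^*-y_t\rangle\ge0$ for all $t$.

Set $X=\operatorname{conv}\{y_0,\dots,y_N,x^*\}$. We have shown that $\langle g_t,x-y_t\rangle\ge0$ on $X$. Thus $y_t$ is the true answer to the $t$-th projection.

*The error.* Each block of $c_N$ has $\ell_1$-norm at most $4/(as)$. Hence (18) gives $\psi(y_N)\ge as/(4m)$. On the other hand, $\psi(x^*)\le Np/m\le as/(8m)$. The difference is at least $a/(24N)$, which is the stated bound. The matching upper bound follows from Theorem 1 and Remark 2. ∎

## 5 Application in support vector machine

The binary classification model used in [19] is
$$
\min_{\|x\|\le\varrho}\ \lambda x^T\Sigma x+E[\max\{0,1-y_\xi z_\xi^Tx\}],\tag{21}
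$$
where $\lambda\ge0$, $y_\xi=\pm1$, and $\Sigma$ is the covariance matrix of the feature vector $z_\xi$. Suppose that $\|z_\xi\|\le G$.

Take $U=\{0,1\}$ and $\ell_\xi(x,u)=u\,r_\xi(x)$, where $r_\xi(x)=1-y_\xi z_\xi^Tx$. Then $q=1$, $M=1+G\varrho$, $D=2\varrho$, $L_f\le2\lambda G^2$ and $V=M+\lambda G^2\varrho^2$. Two independent feature vectors $z,z'$ give the bounded unbiased gradient $\lambda(z-z')(z-z')^Tx$ of the quadratic term.

A design is now a number $p\in[0,1]$, and Lemma 1 gives
$$
\Lambda(p)=\log p(1-p),\qquad p_0=\tfrac12,\qquad d_{\xi,p}(x)=p(1-p)\,r_\xi(x)^2 .
$$
For a reference value $p^-$, the maximizer in (4) is the unique root in $(0,1)$ of
$$
\frac{r_\xi(x)}\mu+\frac1p-\frac1{1-p}=\frac{p-p^-}{p^-(1-p^-)},\tag{22}
$$
and the smoothed gradient is $-p\,y_\xi z_\xi$.

**Corollary 1.** *For fixed $G,\varrho,\lambda$, Algorithm 1 solves (21) to expected accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ iterations and $O(\epsilon^{-2}+\epsilon^{-1}\log(2n/\epsilon))$ samples. If scalar root finding and singular value decompositions are charged their usual costs, it takes $\widetilde O(n/\epsilon^2)$ arithmetic operations, where $\widetilde O$ hides powers of $\log(2n/\epsilon)$.*

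*Proof.* The first two counts follow from Theorem 1. A sample in stage $k$ costs $O(kn)$ operations and at most $k$ equations (22). The matrix $B_k$ is a multiple of the identity plus a sum of $m_k'=\widetilde O(1/\epsilon)$ rank-one terms. One thin singular value decomposition diagonalizes it at cost $O(n(m_k')^2)$. After that, each minimization over the ball costs $O(nm_k')$ operations and one scalar equation for the multiplier. Summing over the stages proves the claim. ∎

For the multiclass hinge loss with $q+1$ classes, $U$ is the vertex set of a simplex. If $r_j$ is the value of $\ell_\xi(x,\cdot)$ at the $j$-th vertex, (4) becomes
$$
\max\Big\{\sum_j\Big[p_jr_j+\mu\log p_j-\frac{\mu(p_j-p_j^-)^2}{2p_j^-}\Big]:\ p>0,\ \sum_jp_j=1\Big\},
$$
which is solved by a search for one multiplier. For losses $\|A_\xi x-b_\xi\|$, Lemma 2 gives $O(\epsilon^{-1/2})$ iterations, independently of the number of rows of $A_\xi$.

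## 6 Concluding remarks

With one smoothing per sample, renewed logarithmically often, nonsmooth problems of the form (1) with fixed $q$ can be solved with the iteration and sample orders of smooth problems. The price is a preconditioned projection in each iteration and the maximization (4) for each sample. The latter is elementary for SVM models, and it is a tractable convex program when $U$ is a small finite set or Lemma 2 applies with a computable barrier. For an arbitrary $U$ it can be much harder than a projection.

The lower bound shows that the dependence on $q$ and $\epsilon$ is sharp for deterministic weighted projection methods on general feasible sets when $q\le1/\epsilon$. It does not exclude better rates under additional geometric assumptions on $X$. We also do not know whether it extends to randomized methods.
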